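# How Large Can the Step Size of Stationary SPSA Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The stationary simultaneous perturbation stochastic approximation (SSPSA) algorithm of Chang (2007) keeps its step size \(s\) fixed and estimates the optimum by the mean of a stationary sequence. For a quadratic objective on \(\mathbb R^d\) with positive definite Hessian \(B\), it is known that mean-square stability requires \(s<2d/\operatorname{tr}B\). Stationarity and a finite mean are weaker requirements, and we ask whether they permit a larger step.

For every dimension and every isotropic direction law with finite fourth moment, we show that a finite stationary mean already requires \(s<2d/\operatorname{tr}B\). For directions uniform on the sphere, stationarity alone requires this bound, for every \(B\), when \(d=2\) and when \(d\ge d_0\). Here \(d_0\) is an absolute constant that we do not compute. The bound is sharp, and its high-dimensional version also covers Gaussian directions. For spherical directions in the plane, the Lyapunov exponent equals \(\log(s\operatorname{tr}B/4)\) exactly when \(s\lambda_{\min}(B)\ge1\). For Bernoulli directions and every \(d\ge2\), stationarity without a mean can occur with \(s\operatorname{tr}B\) arbitrarily large.

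# Chapter 1. Introduction

With noisy measurements and a constant step size, stochastic approximation keeps moving around the optimum. Chang (2007) proposed to use this behavior for estimation: run the algorithm to stationarity and average its iterates. Suppose that the objective is quadratic, with Hessian \(B\) having eigenvalues \(\lambda_1\ge\dots\ge\lambda_d>0\). The error of the iterate then follows the random coefficient autoregression

\[
X_{t+1}=A_tX_t+\epsilon_t\rho_t,\qquad A_t=I-s\rho_t\rho_t^TB,\qquad s>0. \tag{1.1}
\]

The following condition is assumed throughout.

**Condition I.** The directions \(\rho_t\) are i.i.d., with \(E\rho\rho^T=I/d\) and \(E|\rho|^4<\infty\). The errors \(\epsilon_t\) are i.i.d., are independent of the directions, and have mean zero and finite positive variance.

Three direction laws are of particular interest.

- **Bernoulli directions.** The coordinates of \(\rho\) are independent and equal \(\pm d^{-1/2}\) with equal probability.
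- **Spherical directions.** The vector \(\rho\) is uniform on the unit sphere.
- **Gaussian directions.** Here \(\rho\sim N(0,I/d)\). Conjugation by \(B^{1/2}\) turns \(A_t\) into the update matrix of the least-mean-squares (LMS) algorithm with gain \(s/d\) and \(N(0,B)\) regressors.

We call SSPSA *stationary* if (1.1) has a strictly stationary solution in which \(X_t\) is independent of \((\rho_j,\epsilon_j)_{j\ge t}\). Chang treated the first two laws together and proved stationarity for \(s<2/\lambda_1\). We ask the converse question. How large can \(s\) be if the stationary sequence, or the mean that the method estimates, is to exist?

The answers concern the *trace bound*

\[
s<\frac{2d}{\operatorname{tr}B}. \tag{1.2}
\]

1. A stationary solution with a finite mean can exist only under (1.2). This holds for every \(d\), every \(B\) and every direction law in Condition I (Theorem 4).
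2. For spherical directions, any stationary solution requires (1.2) if \(d=2\) or \(d\ge d_0\). The same holds for Gaussian directions if \(d\ge d_0\). The constant \(d_0\) does not depend on \(B\), and there is no error term (Theorems 2 and 5).
3. For Bernoulli directions and any \(d\ge2\), stationarity implies no upper bound on \(s\operatorname{tr}B\) (Theorem 6).

Thus the two laws considered by Chang behave differently at large steps. For spherical directions with \(3\le d<d_0\) and no moment assumption, we obtain (1.2) only with a larger absolute constant in place of 2.

Chapter 2 reviews the known step size conditions. Chapter 3 solves the planar model and then proves the bounds for the mean and for stationarity. Chapter 4 treats Bernoulli directions, and Chapter 5 lists what remains open. Two technical estimates are kept in the appendices.

# Chapter 2. A Review of Step Size Conditions

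This chapter recalls the criterion for stationarity and the earlier results closest to ours. We write \(|\cdot|\) for the Euclidean norm, \(\|\cdot\|\) for the operator norm and \(\|\cdot\|_q\) for the \(L^q\) norm of a random variable. The letters \(c,C\) denote positive constants that may change from line to line.

## 2.1 The Top Lyapunov Exponent

Let \(D_t=A_{t-1}\cdots A_0\), with \(D_0=I\), and let \(A\) be a generic copy of \(A_0\). The top Lyapunov exponent is

\[
\gamma=\inf_{t\ge1}t^{-1}E\log\|D_t\|=\lim_{t\to\infty}t^{-1}E\log\|D_t\|.
\]

It is also the almost sure limit of \(t^{-1}\log\|D_t\|\) (Furstenberg and Kesten, 1960).

**Theorem 1** (Bougerol and Picard, 1992, Theorem 2.5). *Consider \(X_{t+1}=A_tX_t+C_t\) with i.i.d. coefficients such that \(E\log^+\|A_0\|\) and \(E\log^+|C_0|\) are finite. Suppose that no proper affine subspace is almost surely invariant. Then a nonanticipative strictly stationary solution exists if and only if \(\gamma<0\).*

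The theorem applies to (1.1). Indeed, let \(x\) belong to an invariant affine subspace \(L\). Its image is \(x+(\epsilon-s\rho^TBx)\rho\), and given \(\rho\) the scalar factor is nonzero with positive probability. Hence \(\rho\in L-x\) almost surely, so \(L=\mathbb R^d\). Therefore SSPSA is stationary if and only if \(\gamma<0\).

We use two standard lower bounds for \(\gamma\). The eigenvalues of \(A\) are \(1-s\rho^TB\rho\) and \(d-1\) ones. Since \(\|D_t\|^d\ge|\det D_t|\),

\[
\gamma\ge d^{-1}E\log|1-s\rho^TB\rho|. \tag{2.1}
\]

The second bound is a drift criterion.

**Proposition 1.** *Let \(\Omega\subset\mathbb R^d\setminus\{0\}\) be a nonempty Borel set such that \(Ax\in\Omega\) almost surely for each \(x\in\Omega\). Suppose that a Borel function \(V:\Omega\to\mathbb R\) satisfies \(V(x)\le\log|x|^2+C\) and \(EV(Ax)\ge V(x)+c\) on \(\Omega\). Then \(\gamma\ge c/2\).*

*Proof.* Iteration gives \(V(x)+tc\le EV(D_tx)\le2E\log\|D_t\|+\log|x|^2+C\). ∎

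## 2.2 Mean-Square Conditions

With \(w=Bx\), one has

\[
E(Ax)^TB(Ax)=x^TBx-\frac{2s}{d}|w|^2+s^2E\big[(\rho^Tw)^2\rho^TB\rho\big].
\]

For spherical directions, the last expectation is \((|w|^2\operatorname{tr}B+2w^TBw)/(d(d+2))\). So there is a stationary solution with finite variance whenever

\[
s<\frac{2(d+2)}{\operatorname{tr}B+2\lambda_1}. \tag{2.2}
\]

If \(B\) is a multiple of \(I\), then (2.2) is exactly (1.2). Condition (1.2) is also sufficient for Bernoulli directions and diagonal \(B\), because \(\rho^TB\rho\) is then constant. These cases show that the constant 2 in our necessary conditions cannot be lowered.

Calculations of this kind are classical. Feuer and Weinstein (1985) found the exact mean-square condition for Gaussian LMS. Défossez and Bach (2015) showed that the trace bound is necessary for mean-square stability with general regressors. Song et al. (2026) gave exact mean-square conditions for several zeroth-order methods, and observed that network training settles near the trace bound.

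## 2.3 Conditions Below the Second Moment

Mean-square instability does not imply divergence; see Nascimento and Sayed (2000). Gürbüzbalaban, Şimşekli and Zhu (2021) and Damek and Mentemeier (2024) studied the heavy-tailed stationary laws that occur at large steps. Their explicit formulas for the exponents require rotation invariance of the update matrix, which in (1.1) means that \(B\) is a multiple of \(I\). Meterez et al. (2026) noted that the Lyapunov stability region of stochastic gradient descent need not be monotone in its parameters.

For finite families of matrices, Ogura, Preciado and Jungers (2015) bounded the growth of integer moments from below by means of Kronecker products. We relate their bound to ours in Remark 1. We know of no earlier result that derives (1.2) from stationarity alone for a general Hessian.

# Chapter 3. The Trace Bound for SSPSA

We begin with the plane, where the exponent can be computed. We then treat the mean in every dimension, and use that result to study stationarity in high dimensions.

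## 3.1 Motivating Example: The Plane

The proof below rests on Jensen's formula. Its use for Lyapunov exponents goes back to the subharmonicity method of Herman (1983); see also Avila and Bochi (2002).

**Theorem 2.** *Let \(d=2\) and let the directions be spherical. Then*

\[
\gamma\ge\log\frac{s\operatorname{tr}B}{4},
\]

*with equality if and only if \(s\lambda_2\ge1\). In particular, stationarity requires \(s<4/\operatorname{tr}B\). If \(\lambda_1\le3\lambda_2\), this condition is also sufficient.*

*Proof.* Diagonalize \(B\) and identify \(\mathbb R^2\) with \(\mathbb C\). Then \(Bv=bv+\beta\bar v\), where \(b=(\lambda_1+\lambda_2)/2\) and \(\beta=(\lambda_1-\lambda_2)/2\).

Fix \(x\ne0\) and put \(w=Bx\). For \(\rho=e^{i\phi}\) we have \(\rho\rho^Tw=(w+e^{2i\phi}\bar w)/2\). Therefore

\[
Ax=m+r\zeta,\qquad m=x-\frac{sw}{2},\qquad r=\frac{s|w|}{2},
\]

with \(\zeta\) uniform on the unit circle. It follows that \(|BAx|=|rb\zeta^2+(Bm)\zeta+r\beta|\).

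The two roots of this polynomial have product \(\beta/b<1\), so at most one lies outside the unit circle. Let \(G(x)\) be \(\log^+\) of the larger modulus. This function is continuous and homogeneous of degree zero. Jensen's formula gives

\[
E\log|BAx|=\log|Bx|+\log(sb/2)+G(x). \tag{3.1}
\]

For any nonzero matrix \(D\), the average of \(\log|Dx|\) over the unit circle lies between \(\log\|D\|-\log2\) and \(\log\|D\|\). Iterating (3.1) from an independent uniform point \(x_0\) thus yields

\[
\gamma=\log(sb/2)+\lim_{t\to\infty}\frac1t\sum_{j<t}EG(D_jx_0). \tag{3.2}
\]

Since \(G\ge0\), the inequality follows.

For \(R\ge1\), the map \(\zeta\mapsto r(b\zeta+\beta/\zeta)\) sends the circle \(|\zeta|=R\) onto the ellipse \(\mathcal E_R\) with semi-axes \(r(bR\pm\beta/R)\). These ellipses are nested, and \(\mathcal E_1\) is the image under \(B\) of the circle of radius \(r\). Hence

\[
G(x)>0\iff|m|>r\iff|x|^2>s\,x^TBx.
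\]

If \(s\lambda_2\ge1\), then \(G\equiv0\) and equality holds.

If \(s\lambda_2<1\), then \(\{G>0\}\) is a nonempty open symmetric cone. Whenever \(G(x)=0\), the origin lies on or inside the circle \(m+r\zeta\), so this circle meets the cone in a set of positive length. The continuous function \(G(x)+EG(Ax)\) therefore has a positive minimum, and (3.2) gives strict inequality.

Finally, suppose that \(\lambda_1\le3\lambda_2\) and \(sb<2\). Normalize \(|w|=1\) and take \(R=2/(sb)\). The semi-axes of \(\mathcal E_R\) are \(1\pm s^2b\beta/4\), while

\[
Bm=\big((1-s\lambda_1/2)w_1,\ (1-s\lambda_2/2)w_2\big).
\]

We have \(|1-s\lambda_1/2|<1\). Since \(\beta\le\lambda_2\), we also have \(0<1-s\lambda_2/2<1-s^2b\beta/4\). So \(Bm\) lies strictly inside \(\mathcal E_R\). Consequently \(\max G<\log R\), and (3.2) gives \(\gamma<0\). ∎

For example, if \(B=\operatorname{diag}\{3,1\}\), SSPSA is stationary exactly for \(s<1\). Chang's condition gives \(s<2/3\), and (2.2) gives \(s<4/5\).

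## 3.2 The Mean of SSPSA

We first prove an inequality for arbitrary i.i.d. matrices. It uses the following form of the theorem of John (1948). If the unit ball is the ellipsoid of least volume containing a symmetric convex body, then the body contains unit vectors \(x_j\) such that \(\sum_jc_jx_jx_j^T=I\) for some \(c_j>0\). John's ellipsoid has also been used to approximate the joint spectral radius (Blondel, Nesterov and Theys, 2005).

**Theorem 3.** *Let \(0<p\le2\), and let \(A_t\) be any i.i.d. real \(d\times d\) matrices with \(E\|A\|^p<\infty\). Write \(\lambda_i(A)\) for the eigenvalues of \(A\). Then*

\[
r_p:=\inf_{t\ge1}\big(E\|D_t\|^p\big)^{1/t}\ \ge\ \frac1d\,E\sum_{i=1}^d|\lambda_i(A)|^p.
\]

*Proof.* Let \(r>r_p\), choose \(t\) with \(E\|D_t\|^p\le r^t\), and set

\[
f(x)=\sum_{j=0}^{t-1}r^{-j}E|D_jx|^p.
\]

This function is continuous, even, homogeneous of degree \(p\), and positive away from zero. It satisfies \(Ef(Ax)\le rf(x)\).

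Let \(K=\{f\le1\}\). Change coordinates so that the ellipsoid of least volume containing the convex hull of \(K\) is the unit ball. This preserves the eigenvalues of \(A\) and the inequality for \(f\). In the new coordinates, \(|x|^p\le f(x)\).

John's vectors \(x_j\) belong to \(K\), since a unit vector is not a nontrivial convex combination of points of the ball. Thus \(E|Ax_j|^p\le Ef(Ax_j)\le r\). Concavity of \(u\mapsto u^{p/2}\) gives \(|Ax_j|^p\ge x_j^T(A^TA)^{p/2}x_j\). Summing with the weights \(c_j\), whose total is \(d\), we obtain

\[
dr\ge E\operatorname{tr}(A^TA)^{p/2}\ge E\sum_i|\lambda_i(A)|^p.
\]

The last step is the inequality of Weyl (1949) between singular values and eigenvalues, which holds for every \(p>0\). ∎

**Theorem 4.** *Under Condition I, suppose that SSPSA is stationary and \(E|X_0|^p<\infty\) for some \(0<p\le2\). Then*

\[
E|1-s\rho^TB\rho|^p<1.
\]

*In particular, a finite stationary mean requires \(s<2d/\operatorname{tr}B\).*

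*Proof.* Start a second sequence from an independent copy \(X_0'\) of \(X_0\), and drive it with the same coefficients. With \(Z=X_0-X_0'\), we have \(X_t-X_t'=D_tZ\). This tends to zero almost surely because \(\gamma<0\).

Both \(X_t\) and \(X_t'\) have the stationary law, so the variables \(|D_tZ|^p\) are uniformly integrable. Hence \(E|D_tZ|^p\to0\).

For every unit vector \(e\), the variable \(e^TX_1=e^TA_0X_0+\epsilon_0e^T\rho_0\) is nonconstant. By compactness, \(\min_{|e|=1}E|e^TZ|^p>0\). Taking \(e\) to be a top right singular vector of \(D_t\), which is independent of \(Z\), gives \(E|D_tZ|^p\ge cE\|D_t\|^p\). Therefore \(r_p<1\).

Theorem 3 now gives \(d-1+E|1-s\rho^TB\rho|^p<d\). For \(p=1\), Jensen's inequality yields \(|1-s\operatorname{tr}B/d|<1\). ∎

**Remark 1.** For \(p=1\) and a uniform law on finitely many symmetric matrices, Theorem 3 also follows from Theorem 3 of Ogura, Preciado and Jungers (2015). One takes the orthogonal polar factors as their matrix weights.

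## 3.3 The Stationarity of SSPSA in High Dimensions

We now remove the moment assumption. In this section the directions are spherical or Gaussian, and \(d\ge2\). By rotation invariance we may take \(B\) diagonal. Put

\[
z=\sqrt d\,\rho,\qquad H=\frac sdB=\operatorname{diag}\{h_1,\dots,h_d\},\qquad T=\operatorname{tr}H,
\]

with \(h_1\ge\dots\ge h_d\). The trace bound becomes \(T<2\), and one step of the homogeneous recursion is

\[
x'=Ax=x-\xi z,\qquad \xi=z^Tw,\qquad w=Hx.
\]

We first bound \(T\) by a constant. Next we handle spectra with small \(h_1\), where the constant 2 is attained and the estimate must be exact. Two limiting arguments then cover all remaining spectra. Facts (A1)–(A3) are collected in Appendix A.

**Proposition 2.** *There is an absolute constant \(T_0\ge2\) such that \(T>T_0\) implies \(\gamma>0\).*

*Proof.* Let \(g\sim N(0,I)\). In law, \(1-z^THz=P(g)/R^2\), where \(P(g)=R^2-g^THg\). Here \(R^2=1\) for Gaussian directions and \(R^2=|g|^2/d\) for spherical directions. In both cases \(E\log R^2\le0\) and \(E|P|\ge T-1\).

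For polynomials of degree two, Carbery and Wright (2001) proved that \(\Pr(|P|\le uE|P|)\le C\sqrt u\), with an absolute constant. Integration gives \(E\log|P|\ge\log E|P|-C\). Now apply (2.1). ∎

The next proof chooses a norm in which the normalized directions have a prescribed second moment. This is a weighted form of the normalization of Barthe (1998) and Forster (2002).

**Proposition 3.** *There is an absolute constant \(h_0>0\) with the following property. If \(2\le T\le T_0\) and \(h_1\le h_0\), then \(\gamma>0\), unless the directions are spherical and \(H=(2/d)I\).*

*Proof.* Put \(p_i=h_i/T\), and consider

\[
\Phi(\alpha)=E\log\sum_ie^{\alpha_i}z_i^2-\sum_ip_i\alpha_i,\qquad\alpha\in\mathbb R^d.
\]

Adding a constant to all \(\alpha_i\) leaves \(\Phi\) unchanged. Moreover,

\[
\Phi(\alpha)\ge E\log z_1^2+p_d\big(\max_i\alpha_i-\min_i\alpha_i\big).
\]

So \(\Phi\) has a minimizer. Set \(m_i^2=e^{\alpha_i}\) there, normalized by \(\sum_im_i^2=1\). Let \(M=\operatorname{diag}\{m_i\}\) and \(W=|Mz|^2\). The first-order conditions read

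\[
m_i^2\,E(z_i^2/W)=h_i/T. \tag{3.3}
\]

By Cauchy–Schwarz and (A1), \(1\le E(z_i^2/W)\,E(z_i^2W)\le3E(z_i^2/W)\). Thus \(m_i^2\le2h_0\). For small \(h_0\), (A3) gives \(E(z_i^2/W)\le C\), and hence \(h_i\le Cm_i^2\).

Fix \(x\) with \(|Mx|=1\). The last bound shows that \(|w|^2\le Ch_0\). Define

\[
v=M^2x,\qquad U=z^Tv,\qquad P=\xi W-2U,\qquad Y=|Mx'|^2.
\]

Then \(P\) is a cubic polynomial in \(z\), and

\[
Y=1-2\xi U+\xi^2W,\qquad Y-1=\xi P=\frac{P^2}{W}+\frac{2UP}{W}.
\]

By sign symmetry, \(E(z_iz_j/W)=0\) for \(i\ne j\). So (3.3) gives

\[
E\frac{UP}{W}=w^Tv-2E\frac{U^2}{W}=\Big(1-\frac2T\Big)\sum_ih_im_i^2x_i^2\ge0. \tag{3.4}
\]

Since \(EW=1\), Cauchy–Schwarz yields \(E(Y-1)\ge E(P^2/W)\ge(E|P|)^2\).

Minimizing over \(\xi\) shows that \(Y\ge(W-U^2)/W\). The form \(W-U^2\) has matrix \(M^2-vv^T\). This matrix is nonnegative definite, with norm at most \(2h_0\) and trace at least \(1-2h_0\). By Hölder's inequality, (A2) and (A3),

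\[
E\frac{(Y-1)^2}{Y}\le E\frac{\xi^2P^2W}{W-U^2}\le C|w|^2(E|P|)^2\le Ch_0(E|P|)^2.
\]

Now use \(\log Y\ge1-1/Y=(Y-1)-(Y-1)^2/Y\). If \(h_0\) is small enough, then

\[
E\log Y\ge\tfrac12(E|P|)^2. \tag{3.5}
\]

Suppose that \(P=0\) almost surely for some \(x\). This is impossible for Gaussian directions, since the cubic part of \(P\) is nonzero. For spherical directions it gives the polynomial identity \((z^Tw)W=2(z^Tv)|z|^2/d\). The polynomial \(|z|^2\) is irreducible over \(\mathbb R\), so it divides \(W\). Thus \(M\) is a multiple of \(I\), and so is \(H\) by (3.3). Equation (3.4) forces \(T=2\), which is the excluded case.

In every other case, the right side of (3.5) has a positive minimum on \(\{|Mx|=1\}\). Apply Proposition 1 with \(V(x)=\log|Mx|^2\). ∎

For the remaining spectra we consider sequences of models.

**Condition L.** The direction type is fixed and \(d\to\infty\). Moreover, \(2\le T\le T_0\), \(T\to T_\infty\), and \(h_i\to\mu_i\) for each \(i\), with \(\mu_1>0\).

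Under Condition L, let

\[
\tau=T_\infty-\sum_i\mu_i\ge0.
\]

This is the part of the trace carried by vanishing eigenvalues. In the next two proofs, constants may depend on the limits but not on \(d\) or \(x\). Every \(o(1)\) is uniform in \(x\).

When \(\tau=0\), a finite block of coordinates is unstable in the first moment. We show that this makes the whole system unstable almost surely. The first moment plays a related role in the weakly coupled \(2\times2\) products of Derrida and Hilhorst (1983).

**Proposition 4.** *Under Condition L with \(\tau=0\), we have \(\gamma>0\) for all large \(d\).*

*Proof.* Let \(g_0,g_1,\dots\) be independent standard normal variables, and let \(\omega=\sum_{i\ge1}\mu_ig_i^2\). Then \(E\omega\ge2\). Also \(\Pr(\omega<1)>0\), because a long initial sum and the independent remainder are each below \(1/2\) with positive probability. Thus

\[
E|1-\omega|=E\omega-1+2E(1-\omega)^+>1.
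\]

Fix \(n\) such that \(\mu_n>0\) and \(E|1-\sum_{i\le n}\mu_ig_i^2|>1\).

*A norm for the leading block.* Put \(g=(g_1,\dots,g_n)^T\) and \(\bar A=I_n-gg^T\operatorname{diag}\{\mu_1,\dots,\mu_n\}\). Let \(\bar D_j\) be a product of \(j\) independent copies of \(\bar A\). Theorem 3 gives \(E\|\bar D_j\|\to\infty\).

For unit vectors \(e,u\in\mathbb R^n\), the polynomial \(e^T\bar Au\) is nonconstant. By compactness, \(E|e^T\bar Au|\ge c\). Hence, for a sufficiently large \(J\) and all \(u\),

\[
E|\bar D_{J+1}u|\ge c\,E\|\bar D_J\|\,|u|\ge2|u|.
\]

The norm \(N(u)=\sum_{j=0}^JE|\bar D_ju|\) therefore satisfies \(EN(\bar Au)\ge N(u)+|u|\).

For \(\beta\ge0\), let \(\bar u=\bar Au-\beta g_0g\). Jensen's inequality in \(g_0\) gives \(EN(\bar u)-N(u)\ge|u|\). The triangle inequality gives \(EN(\bar u)-N(u)\ge c\beta-C|u|\). A suitable convex combination of these bounds yields

\[
EN(\bar u)-N(u)\ge c(|u|+\beta). \tag{3.6}
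\]

Return to dimension \(d\). Let \(u,u'\) be the first \(n\) coordinates of \(x,x'\), and let \(\beta^2=\sum_{i>n}w_i^2\). By rotation invariance, \(u'\) has the law of

\[
u-(z_1,\dots,z_n)^T\Big(\sum_{i\le n}h_iu_iz_i+\beta z_{n+1}\Big).
\]

The vector \((z_1,\dots,z_{n+1})\) can be coupled to converge in \(L^2\) to \((g,g_0)\); for the sphere, normalize a Gaussian vector. Therefore \(|EN(u')-EN(\bar u)|=o(1)(|u|+\beta)\). Since \(\mu_n>0\), the quantities \(|u|+\beta\) and \(|w|\) are comparable. By (3.6), for large \(d\),

\[
EN(u')\ge N(u)+c_1|w|,\qquad N(u)+\|N(u')\|_2\le C|w|. \tag{3.7}
\]

*The drift.* Define

\[
V(x)=\log|x|^2+\frac4{c_1}\frac{N(u)}{|x|}.
\]

The second term is bounded. Take \(|x|=1\), so that \(h_d\le|w|\le T_0\). Proposition 7 in Appendix B, applied with \(F=I\), gives

\[
E\log|x'|^2\ge-2|w|+\tfrac18\log(1+d|w|^2). \tag{3.8}
\]

The ratio \(\log(1+dy^2)/y\) tends to infinity uniformly over \(d^{-3/4}\le y\le T_0\). So if \(|w|\ge d^{-3/4}\), then (3.7) and (3.8) give \(EV(x')-V(x)\ge|w|\) for large \(d\).

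If \(|w|<d^{-3/4}\), use \(1/|x'|\ge1-|\xi||z|\). By Cauchy–Schwarz and (3.7),

\[
E\frac{N(u')}{|x'|}\ge EN(u')-C\sqrt d\,|w|^2\ge N(u)+(c_1-o(1))|w|.
\]

Together with (3.8), this again gives \(EV(x')-V(x)\ge|w|\). Since \(|w|\ge h_d>0\), Proposition 1 applies. ∎

**Proposition 5.** *Under Condition L with \(\tau>0\), we have \(\gamma>0\) for all large \(d\).*

*Proof.* We first find a mean-square gain, and then turn it into a gain for a logarithm with a bounded correction.

*The mean-square gain.* Fix \(n\) such that \(\mu_n>0\) and \(\sum_{i\le n}\mu_i+\tau\ge2-\mu_1^2/2\). Let

\[
S(x)=h_1(1+h_1)x_1^2+\sum_{i=2}^nh_ix_i^2.
\]

By (A1) and the inequality \((1+h_1)(1-h_1)\le1\),

\[
ES(x')-S(x)\ge-2\sum_{i\le n}w_i^2+\Big(\sum_{i\le n}\mu_i+\mu_1^2-o(1)\Big)|w|^2. \tag{3.9}
\]

Choose \(j=j(d)\to\infty\) so slowly that \(\sum_{i\le j}|h_i-\mu_i|\to0\). Let \(F=\operatorname{diag}\{0,\dots,0,h_{j+1},\dots,h_d\}\). Then \(\operatorname{tr}F\to\tau\) and \(\|F\|\le T_0/j\to0\).

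On the set \(\Omega=\{x:x^TFx>0\}\), use the notation of Appendix B:

\[
a^2=x^TFx,\qquad\sigma^2=\frac{|w|^2\operatorname{tr}F}{a^2},\qquad\ell=\frac{\sum_{i>j}w_i^2}{a^2},\qquad Y=\frac{x'^TFx'}{a^2}.
\]

Note that \(0\le\ell\le\|F\|=o(1)\). Put \(v=S(x)/a^2\) and \(v'=S(x')/(a^2Y)\). By (3.9), there is \(c_2\in(0,1/2]\) such that, for large \(d\),

\[
ES(x')/a^2-v+\sigma^2-2\ell\ge c_2\sigma^2.
\]

Since \(\mu_n\) and \(\tau\) are positive, \(v+\|S(x')/a^2\|_4\le C\sigma^2\). For \(\sigma\le1\), Proposition 7 gives \(\|1/Y\|_4\le C\) and \(\|Y-1\|_2\le C\sigma\). Using \(1/Y\ge1-|Y-1|\), we obtain a constant \(C_1\) such that, for \(\sigma\le1\),

\[
Ev'-v+\sigma^2-2\ell\ge(c_2-C_1\sigma)\sigma^2,\qquad E(v')^2+E(v'-v)^2\le C_1\sigma^4. \tag{3.10}
\]

*The correction.* Set \(\theta=c_2/(8C_1)\). Choose \(\sigma_0\in(0,1]\), then \(\delta>0\), then \(\sigma_1\in(0,\sigma_0)\), so that

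\[
C_1\sigma_0+2\sigma_0^2\le\frac{c_2}4,\qquad\delta e^{1/\theta}\le\frac{\log(1+\sigma_0^2)}{32},\qquad\frac{C_1\sigma_1^2}{\delta}\le\frac{c_2}4.
\]

Define \(\varphi\) on \([0,\infty)\) by \(\varphi(0)=0\) and \(\varphi'(y)=\big(1-\theta\log^+(y/\delta)\big)^+\). Then

\[
0\le\varphi\le\delta e^{1/\theta},\qquad0\le\varphi'\le1,\qquad y-y^2/\delta\le\varphi(y)\le y. \tag{3.11}
\]

Also \(|\varphi'(y)-\varphi'(v)|\le\theta|\log(y/v)|\). For \(v>0\), integration gives

\[
\varphi(v')-\varphi(v)\ge\varphi'(v)(v'-v)-\theta\int_v^{v'}\log\frac yv\,dy
\ge\varphi'(v)(v'-v)-\theta\frac{(v'-v)^2}{v}. \tag{3.12}
\]

*The drift.* Let \(V(x)=\log a^2+\varphi(v)\). Its drift is \(\Delta=E\log Y+E\varphi(v')-\varphi(v)\). For large \(d\) there are four cases.

1. Suppose \(\sigma\ge\sigma_0\). By (B.1) and the bound on \(\varphi\), we have \(\Delta\ge\frac1{16}\log(1+\sigma_0^2)\).

2. Suppose \(\sigma\le\sigma_1\). By (B.2), (3.10) and (3.11),
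\[
\Delta\ge\big(c_2-C_1\sigma-2\sigma^2-C_1\sigma^2/\delta-o(1)\big)\sigma^2\ge c_2\sigma^2/4.
\]

3. Suppose \(\sigma_1<\sigma<\sigma_0\) and \(v\le\sigma^2/2\). Now \(\ell=o(1)\sigma^2\), and \(E\varphi(v')-\varphi(v)\ge-\sigma^2/2\). By (B.2),
\[
\Delta\ge\big(\tfrac12-2\sigma^2-o(1)\big)\sigma^2\ge c_2\sigma^2/4.
\]

4. Suppose \(\sigma_1<\sigma<\sigma_0\) and \(v>\sigma^2/2\). By (3.10) and \(0\le\varphi'\le1\), we have \(\varphi'(v)(Ev'-v)\ge-(1-c_2+C_1\sigma)\sigma^2\). Again \(\ell=o(1)\sigma^2\), so (3.12) and (B.2) give
\[
\Delta\ge\big(c_2-C_1\sigma-2\sigma^2-2\theta C_1-o(1)\big)\sigma^2\ge c_2\sigma^2/4.
\]

Finally, \(\sigma^2\ge h_d\operatorname{tr}F>0\) on \(\Omega\). So for each large \(d\) the drift has a positive lower bound. Since \(Y>0\) almost surely, Proposition 1 applies. ∎

We can now prove the main result.

**Theorem 5.** *There is an absolute constant \(d_0\) such that the following holds for all \(d\ge d_0\), all positive definite \(B\), and spherical or Gaussian directions. If \(s\ge2d/\operatorname{tr}B\), then SSPSA is not stationary. Moreover \(\gamma>0\), except for spherical directions with \(sB=2I\), where \(\gamma=0\).*

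*Proof.* In the exceptional case each \(A_t\) is an orthogonal reflection, so \(\gamma=0\).

Suppose that there are nonexceptional models with \(T\ge2\) and \(\gamma\le0\) in arbitrarily large dimensions. Proposition 2 gives \(T\le T_0\), and Proposition 3 then gives \(h_1>h_0\). By a diagonal argument, a subsequence of these models satisfies Condition L. This contradicts Proposition 4 if \(\tau=0\), and Proposition 5 if \(\tau>0\). The assertion about stationarity follows from Theorem 1. ∎

**Remark 2.** For spherical directions with \(d=2\) or \(d\ge d_0\), the set \(\mathcal S\) of stationary step sizes satisfies

\[
\Big(0,\frac{2(d+2)}{\operatorname{tr}B+2\lambda_1}\Big)\subset\mathcal S\subset\Big(0,\frac{2d}{\operatorname{tr}B}\Big).
\]

The two right endpoints differ by a factor of at most \(1+2\lambda_1/\operatorname{tr}B\). They coincide when \(B\) is a multiple of \(I\).

**Remark 3.** Consider LMS with gain \(\eta\) and independent \(N(0,B)\) regressors in dimension \(d\ge d_0\). Theorem 5 shows that the product of its update matrices grows exponentially, almost surely, as soon as \(\eta\operatorname{tr}B\ge2\).

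# Chapter 4. Case Study: Bernoulli Directions

Bernoulli directions obey Theorem 4, but no analogue of Theorem 5 holds for them. The reason is that a finite product of update matrices can vanish with positive probability.

**Theorem 6.** *Let \(d\ge2\), let the directions be Bernoulli, and let \(K>0\). There is a nonempty open set of positive definite matrices \(B\), all with \(\operatorname{tr}B>K\), for which SSPSA is stationary at \(s=1\). For some of these matrices, the set of stationary step sizes is not an interval.*

*Proof.* Choose linearly independent Bernoulli directions \(\rho^{(1)},\dots,\rho^{(d)}\). For \(a>0\), define the invertible matrix \(L\) by

\[
L\rho^{(1)}=e_1,\qquad L\rho^{(j)}=ae_1+e_j\quad(j\ge2),
\]

where \(e_1,\dots,e_d\) is the standard basis. Let \(B=L^TL\). Then \(\operatorname{tr}B\ge|L\rho^{(2)}|^2=1+a^2\).

At \(s=1\), conjugation by \(L\) turns the update matrices of the chosen directions into

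\[
Q_1=I-e_1e_1^T,\qquad Q_j=I-(ae_1+e_j)(ae_1+e_j)^T\quad(j\ge2).
\]

For \(j\ge2\), the matrix \(Q_1Q_jQ_1=Q_1-e_je_j^T\) sets coordinates 1 and \(j\) to zero and fixes the others. The product of these matrices over \(j\) is zero. Hence \(D_t=0\) with positive probability for some \(t\), and \(\gamma=-\infty\).

For this \(t\), the quantity \(E\log\|D_t\|\) is a finite average, so it is continuous in \(B\) as a map into \([-\infty,\infty)\). It is therefore negative in a neighborhood of \(B\). Taking \(a\) large proves the first assertion.

For each Bernoulli direction, \(|L\rho|^2\) is a polynomial in \(a\). Fix \(s_0\in(0,1)\) such that none of the finitely many polynomials \(1-s_0|L\rho|^2\) is identically zero. The one for \(\rho^{(2)}\) is nonconstant, so \(E\log|1-s_0\rho^TB\rho|\to\infty\) as \(a\to\infty\). By (2.1), SSPSA is not stationary at \(s_0\) when \(a\) is large. It is stationary at \(s=1\) and, by Chang's condition, at all sufficiently small \(s\). ∎

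When \(K\ge2d\), Theorem 4 shows that these stationary sequences at \(s=1\) have no mean. So stationarity alone does not guarantee that the quantity estimated by SSPSA exists.

# Chapter 5. Future Work

The main gap concerns spherical directions in dimensions \(3\le d<d_0\). There we have proved the exact trace bound only when the stationary mean is finite. Without that assumption, Proposition 2 gives \(s\le T_0d/\operatorname{tr}B\). We conjecture that (1.2) is necessary for stationarity in every dimension. Our compactness argument gives no numerical value for \(d_0\).

It also remains open whether the set of stationary step sizes is always an interval for spherical directions. Theorem 2 settles this in the plane when \(\lambda_1\le3\lambda_2\).

# Bibliography

Avila, A. and Bochi, J. (2002). A formula with some applications to the theory of Lyapunov exponents. *Israel J. Math.* 131, 125–137.

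Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134, 335–361.

Blondel, V. D., Nesterov, Y. and Theys, J. (2005). On the accuracy of the ellipsoid norm approximation of the joint spectral radius. *Linear Algebra Appl.* 394, 91–107.

Bougerol, P. and Picard, N. (1992). Strict stationarity of generalized autoregressive processes. *Ann. Probab.* 20, 1714–1730.

Carbery, A. and Wright, J. (2001). Distributional and \(L^q\) norm inequalities for polynomials over convex bodies in \(\mathbb R^n\). *Math. Res. Lett.* 8, 233–248.

Chang, S.-M. (2007). *A Stationary Stochastic Approximation Algorithm for Estimation in the GLMM.* Ph.D. dissertation, North Carolina State University.

Damek, E. and Mentemeier, S. (2024). Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. arXiv:2403.13868.

Défossez, A. and Bach, F. (2015). Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. *Proc. AISTATS.*

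Derrida, B. and Hilhorst, H. J. (1983). Singular behaviour of certain infinite products of random \(2\times2\) matrices. *J. Phys. A* 16.

Feuer, A. and Weinstein, E. (1985). Convergence analysis of LMS filters with uncorrelated Gaussian data. *IEEE Trans. Acoust. Speech Signal Process.* 33, 222–230.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 612–625.

Furstenberg, H. and Kesten, H. (1960). Products of random matrices. *Ann. Math. Statist.* 31, 457–469.

Gürbüzbalaban, M., Şimşekli, U. and Zhu, L. (2021). The heavy-tail phenomenon in SGD. *Proc. ICML.*

Herman, M. R. (1983). Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.* 58, 453–502.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 187–204.

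Meterez, A., Nair, P. A., Morwani, D., Pehlevan, C., Kakade, S. and Damian, A. (2026). A defense of the quadratic model. arXiv:2607.21716.

Mueller, C. E. and Weissler, F. B. (1982). Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the \(n\)-sphere. *J. Funct. Anal.* 48, 252–283.

Nascimento, V. H. and Sayed, A. H. (2000). On the learning mechanism of adaptive filters. *IEEE Trans. Signal Process.* 48, 1609–1625.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12, 211–227.

Ogura, M., Preciado, V. M. and Jungers, R. M. (2015). Efficient method for computing lower bounds on the \(p\)-radius of switched linear systems. arXiv:1503.03034.

Song, M., Zhang, L., Li, B., He, N., Muehlebach, M. and Oh, S. (2026). Zeroth-order optimization at the edge of stability. arXiv:2604.14669.

Weyl, H. (1949). Inequalities between the two kinds of eigenvalues of a linear transformation. *Proc. Natl. Acad. Sci. USA* 35, 408–411.

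# Appendix A. Moments of Spherical and Gaussian Directions

In both appendices, \(z\) is either \(N(0,I)\) or uniform on the sphere of radius \(\sqrt d\), with \(d\ge2\). All constants are independent of \(d\).

**Proposition 6.** *The following statements hold.*

**(A1)** *Let \(\kappa=1\) in the Gaussian case and \(\kappa=d/(d+2)\) in the spherical case. For symmetric \(Q\),*

\[
E\big[(z^Tw)^2z^TQz\big]=\kappa\big(|w|^2\operatorname{tr}Q+2w^TQw\big),\qquad\operatorname{Var}(z^TQz)\le2\operatorname{tr}Q^2.
\]

**(A2)** *If \(P\) is a polynomial of degree at most three and \(1\le q<\infty\), then \(\|P(z)\|_q\le C_qE|P(z)|\).*

**(A3)** *If \(Q\) is nonnegative definite, \(\operatorname{tr}Q\ge1/2\) and \(\|Q\|\le1/200\), then \(E(z^TQz)^{-8}\le C\).*

*Proof.* Statement (A1) follows from \(Ez_iz_jz_kz_l=\kappa(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})\).

For (A2), decompose \(P\) orthogonally into Hermite or spherical harmonic components \(P_k\), with \(k\le3\). For \(q\ge2\), hypercontractivity gives \(\|P_k\|_q\le(q-1)^{k^2/2}\|P_k\|_2\) (Nelson, 1973; Mueller and Weissler, 1982). Thus \(\|P\|_q\le C_q\|P\|_2\). The interpolation inequality \(\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}\) then gives (A2).

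For (A3), let \(g\sim N(0,I)\), and let \(q_i\) be the eigenvalues of \(Q\). By concavity, \(\log(1+2uq_i)\ge200q_i\log(1+u/100)\) for \(u\ge0\). So

\[
Ee^{-ug^TQg}=\prod_i(1+2uq_i)^{-1/2}\le(1+u/100)^{-50}.
\]

Integration against \(u^7du/7!\) proves the Gaussian case. In the spherical case, write \(g=Rz\), with \(R\) independent of \(z\) and \(ER^2=1\). Jensen's inequality gives \(ER^{-16}\ge1\), so the spherical moment is at most the Gaussian one. ∎

# Appendix B. The Logarithmic Drift of a Quadratic Form

Let \(x'=x-\xi z\) as in Section 3.3. Let \(F\ne0\) be diagonal and nonnegative definite, and put \(k=\operatorname{tr}F/\|F\|\). For \(a^2=x^TFx>0\), define

\[
\sigma^2=\frac{|w|^2\operatorname{tr}F}{a^2},\qquad\ell=\frac{x^TFHx}{a^2}\ge0,\qquad Y=\frac{x'^TFx'}{a^2}.
\]

**Proposition 7.** *If \(k\) exceeds an absolute constant, then*

\[
E\log Y\ge-2\ell+\tfrac18\log(1+\sigma^2), \tag{B.1}
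\]

\[
E\log Y\ge-2\ell+\sigma^2\big(1-2\sigma^2-Ck^{-1/2}\big). \tag{B.2}
\]

*Moreover \(\|1/Y\|_4\le C\), and \(\|Y-1\|_2\le C\sigma\) when \(\sigma\le1\).*

*Proof.* Put

\[
W=\frac{z^TFz}{\operatorname{tr}F},\qquad U=\frac{z^TFx}{a\sqrt{\operatorname{tr}F}},\qquad y=\frac{\xi\sqrt{\operatorname{tr}F}}{a}.
\]

Then \(Y=1-2yU+y^2W\), and \(y\) has the law of \(\sigma z_1\). Also

\[
E(yU)=\ell,\qquad EU^2\le1/k,\qquad E(W-1)^2\le2/k.
\]

The bound on \(\|Y-1\|_2\) follows from (A2).

The smaller eigenvalue of \(\begin{pmatrix}1&-U\\-U&W\end{pmatrix}\) is at least its determinant divided by its trace. Hence

\[
Y\ge\frac{1+y^2}{\Lambda},\qquad\Lambda=\frac{1+W}{W-U^2}.
\]

The form \(W-U^2\) is nonnegative definite, with trace at least \(1-1/k\) and norm at most \(1/k\). By (A2) and (A3), \(\|\Lambda\|_4\le C\). This also bounds \(\|1/Y\|_4\).

Let \(\Gamma=\log Y-\log(1+y^2)\). Since \(\log u\ge1-1/u\),

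\[
\Gamma\ge\frac{-2yU+y^2(W-1)}{Y}\ge-\Lambda\big(|U|+|W-1|\big).
\]

Thus \(E\Gamma\ge-Ck^{-1/2}\). Adding \(2yU\) to the first inequality also gives

\[
\Gamma+2yU\ge\frac{2yU(Y-1)+y^2(W-1)}{Y}\ge-\Lambda y^2\big(4U^2+|U|W+|W-1|\big).
\]

By Hölder's inequality, \(E\Gamma\ge-2\ell-C\sigma^2k^{-1/2}\). Since \(\ell\ge0\), the two estimates combine to give

\[
E\log Y\ge-2\ell+E\log(1+\sigma^2z_1^2)-Ck^{-1/2}\min(\sigma^2,1).
\]

Now \(\log(1+u)\ge u-u^2/2\) and \(Ez_1^4\le3\) give (B.2).

For (B.1), concavity gives \(\log(1+\sigma^2z_1^2)\ge\min(z_1^2,1)\log(1+\sigma^2)\). Also \(E\min(z_1^2,1)\ge E(z_1^2-z_1^4/4)\ge1/4\). Since \(\min(\sigma^2,1)\le2\log(1+\sigma^2)\), inequality (B.1) follows for large \(k\). ∎
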